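# The sharp modulus of stability for Second-Order Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two swarms of $J$ particles that follow second-order Consensus-Based Optimization (CBO) with the same noise are known to stay close for all times, up to an additive remainder. The remainder is a negative power of $J$ and does not vanish with the initial distance. We ask whether it belongs to the dynamics or to the proof, and we determine the true modulus of stability.

Suppose the initial laws have bounded moments of order $p>2$ and the initial mean-square distance is $\varepsilon$. For small noise, the mean-square distance is at all times at most a constant times
$$\varepsilon+J^{1-p}\,\Phi(J^p\varepsilon),\qquad \Phi(z):=\begin{cases}z^{1-2/p},& z\ge1,\\ \big(\log(e/z)\big)^{-\frac32(p-2)},&0<z<1.\end{cases}$$
In dimension $d\ge3$, one smooth objective attains this bound for all $J\ge2$ and all $\varepsilon$. Hence the optimal remainder is $J^{-p/2}$, in place of the known $J^{-p/8}$, and the optimal modulus for a fixed swarm is logarithmic. We also show that for the Ackley benchmark the dynamics is not mean-square Hölder continuous in its initial data, even for bounded data, short times and arbitrarily small noise.

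## 1 Introduction

### 1.1 Global Optimization with Second-Order CBO

Consensus-Based Optimization [1] minimizes a function $f:\mathbf R^d\to\mathbf R$ without derivatives, by attracting particles to a weighted average of their positions. Its second-order version, derived from Particle Swarm Optimization in [2], is
$$dX^j=V^jdt,\qquad m\,dV^j=-\gamma V^jdt-(X^j-M)\,dt+\sigma S(X^j-M)\,dW^j,\qquad j=1,\dots,J,\tag{1.1}$$
where
$$M=\sum_k\pi^kX^k,\qquad \pi^k=\frac{e^{-\alpha f(X^k)}}{\sum_le^{-\alpha f(X^l)}}.$$
The parameters $m,\gamma,\sigma,\alpha$ are positive, and the $W^j$ are independent Brownian motions in $\mathbf R^d$. Either $S(x)=|x|I_d$ or $S(x)=\operatorname{diag}(x)$. All our results cover both choices.

### 1.2 Known Stability Results

Write $Z^j=(X^j,V^j)$, let $\tilde Z$ be a second solution driven by the same Brownian motions, and set
$$\mathcal E_t:=\frac1J\sum_j|Z^j_t-\tilde Z^j_t|^2.$$
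Ha, Hoffmann and Kim [3] proved the *almost uniform-in-time stability* estimate
$$\sup_{t\ge0}\mathbf E\,\mathcal E_t\le C_1\mathbf E\,\mathcal E_0+C_2J^{-p/8}.\tag{1.2}$$
They assume a bounded Lipschitz objective, initial moments of order $p\ge8$, high friction, low mass and small noise. Gerber, Hoffmann, Kim and Vaes [4] had obtained the same remainder for first-order CBO.

For a fixed swarm, (1.2) does not imply that the distance tends to zero with the initial distance. In both proofs the remainder is the price of discarding a rare event. One may therefore hope to take $C_2=0$, which is possible for constant $f$ and small noise. We show that this fails in general, and we identify what replaces (1.2).

### 1.3 Why the Remainder Cannot Be Removed

The following heuristic explains the formula in the abstract. Under a $p$-th moment bound, one particle may lie at distance $JR$ from the others with probability $J^{1-p}R^{-p}$. Moving this outlier by a small vector $y$ changes its weight, and so moves $M$ by about $R|y|$.

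Since $M$ enters the noise, the perturbation obeys roughly $\ddot y=R|y|\dot W$. This equation has time scale $R^{-2/3}$, and its solutions grow exponentially. A perturbation of size $e^{-cR^{2/3}}$ therefore becomes macroscopic in unit time, after which the two swarms separate by a distance $R$. The contribution to the mean-square distance is $J^{1-p}R^{2-p}$, where $R^{2/3}$ is logarithmic in the size of the perturbation.

### 1.4 Literature Context

**CBO and particle swarms.** Finite-time coupling estimates that discard large excursions appear in [5], and uniform-in-time estimates in [3, 4]. Consensus and convergence for second-order models are studied in [6, 7, 8]. From [3, 4, 5] we take the split into good and bad events, and from [3, 4] the idea that collapse of the swarm makes the Grönwall coefficient integrable. We know of no earlier lower bound for the remainder in (1.2).

**Dependence of SDEs on initial data.** Conditions for local Lipschitz dependence in $L^p$ are given in [9]. Hairer, Hutzenthaler and Jentzen [10] showed that smooth coefficients do not guarantee Hölder dependence. Jentzen, Kuckuck, Müller-Gronbach and Yaroslavtseva proved a logarithmic modulus for a class of additive-noise equations [11], and built non-Hölder examples in that class [12]. Li and Scheutzow [13] used rapidly oscillating diffusion coefficients to destroy strong completeness, a mechanism related to ours. Those examples were designed to be irregular. Here the irregularity occurs in an existing algorithm on a standard benchmark.

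**Noise-induced growth.** The exponent $2/3$ is the scaling found by Pinsky and Wihstutz [14] for linear nilpotent systems. We need a nonlinear version with adapted, rapidly oscillating coefficients. Its proof uses a position–velocity cross term, as in hypocoercivity [15], and an averaging corrector, as in the perturbed test function method [16].

### 1.5 Our Contributions

1. An *upper bound* on the modulus of stability, uniform in time, for all $m,\gamma,\alpha$, all $p>2$ and small noise (Theorem 3.1).
2. A *matching lower bound*, jointly in $J$ and $\varepsilon$, for $d\ge3$ and every $\sigma>0$ (Theorem 3.2).
3. *Failure of Hölder continuity* for objectives that are periodic at infinity, including the Ackley function, whenever $J\ge2$ and $Jd\ge3$ (Theorem 3.4).

**Future directions.** We do not optimize the noise threshold in Theorem 3.1 or compare it with the one in [3]. The lower bounds use transience of Brownian motion, so sharpness for $d\le2$ is left open. They concern the trajectories, and we do not determine the modulus of the final consensus point.

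**Plan of the paper.** Section 2 fixes the setting and Section 3 states the results. They are proved in Section 4, using a tail bound, an averaging lemma and a growth estimate from Section 5.

## 2 Mathematical Setting

### 2.1 Notation

We write $\operatorname{avg}a^k=J^{-1}\sum_ka^k$, and $|\cdot|$ for the Euclidean and Frobenius norms. The components of $z\in\mathbf R^{2d}$ are $z_x$ and $z_v$. Set $\mathbf e=d^{-1/2}(1,\dots,1)$. Tildes refer to the second swarm, and
$$\delta Z=Z-\tilde Z,\qquad D=M-\tilde M,\qquad \delta S^j=S(X^j-M)-S(\tilde X^j-\tilde M).$$

As in [3], the pairs $(Z_0^j,\tilde Z_0^j)$ are i.i.d. and independent of the noise. They generate the $\sigma$-field $\mathcal F_0$. Fix $p>2$ and $B>0$. The *modulus of stability* is
$$\Omega_J(\varepsilon):=\sup\ \sup_{t\ge0}\mathbf E\,\mathcal E_t,$$
where the outer supremum is over all laws of the initial pair with
$$\mathbf E|Z_0^1-\mathbf EZ_0^1|^p\le B,\qquad \mathbf E|\tilde Z_0^1-\mathbf E\tilde Z_0^1|^p\le B,\qquad \mathbf E\,\mathcal E_0\le\varepsilon.$$

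### 2.2 Assumptions

The first assumption is in force throughout.

**Assumption 1.** The objective $f$ is bounded and Lipschitz. We set $K=e^{\alpha(\sup f-\inf f)}$.

Then $(KJ)^{-1}\le\pi^k\le K/J$, and the coefficients of (1.1) are locally Lipschitz with linear growth. Solutions are therefore global. Given $\mathcal F_0$, they have moments of all orders on bounded time intervals.

The second assumption is used only in Theorem 3.4. A *lattice* is a discrete subgroup of full rank.

**Assumption 2.** The objective is $C^1$ outside a ball. There is $f_\infty\in C^1(\mathbf R^d)$, whose group of periods is a lattice, such that $f-f_\infty$ and $\nabla(f-f_\infty)$ vanish at infinity.

Both assumptions hold for the Ackley function
$$f(x)=20+e-20\exp\Big(-\frac{|x|}{5\sqrt d}\Big)-\exp\Big(\frac1d\sum_i\cos2\pi x_i\Big).$$

### 2.3 Difference Dynamics and Fast Time

The difference of the two swarms solves
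$$d\,\delta X^j=\delta V^jdt,\qquad m\,d\,\delta V^j=-(\gamma\,\delta V^j+\delta X^j-D)\,dt+\sigma\,\delta S^jdW^j.\tag{2.1}$$
For every $x\in\mathbf R^d$,
$$D=\sum_k(\pi^k-\tilde\pi^k)(X^k-x)+\sum_k\tilde\pi^k\delta X^k,\qquad |\pi^k-\tilde\pi^k|\le\frac CJ\Big(|\delta X^k|\wedge1+\operatorname{avg}(|\delta X^l|\wedge1)\Big).\tag{2.2}$$

The difference $S(a)-S(b)$ equals either $\operatorname{diag}(a-b)$ or $\frac{(a+b)\cdot(a-b)}{|a|+|b|}I_d$. Hence
$$\delta S^j=\mathsf S^j(\delta X^j-D)\tag{2.3}$$
for adapted linear maps $\mathsf S^j$ of norm at most $\sqrt d$.

Suppose the directions of $X^j-M$ and $\tilde X^j-\tilde M$ are both $\mathbf e+O(\vartheta)$, or both $-\mathbf e+O(\vartheta)$. The same formulas give, for every scalar $a$,
$$\delta S^j=\pm c_Sa\,I_d+O\big(\vartheta|a|+|D-a\mathbf e|+|\delta X^j|\big),\qquad c_S\in\{1,d^{-1/2}\}.\tag{2.4}$$

For $R\ge1$, the *fast time* is $t'=R^{2/3}t$. Put $y^j=\delta X^j$ and $u^j=R^{-2/3}\delta V^j$. With rescaled Brownian motions, (2.1) becomes $dy^j=u^jdt'$ and $du^j=b^jdt'+\Gamma^jdW^j$, where
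$$b^j=-\frac\gamma mR^{-2/3}u^j-\frac1mR^{-4/3}(y^j-D),\qquad \Gamma^j=\frac{\sigma}{mR}\,\delta S^j.\tag{2.5}$$

### 2.4 Proof Strategy

**Upper bound.** We measure the width of the swarm by its first moment, so that one outlier matters only at distance $J$. Weights attached to the particles make this compatible with a quadratic energy. A time-dependent scaling of position against velocity then bounds the amplification at width $R$ by $e^{CR^{2/3}}$.

**Lower bounds.** For a nearly collinear swarm, (2.4) says that the velocity difference is almost a time-changed Brownian motion. In three or more dimensions it is transient. Its clock cannot stall, because the particles sweep rapidly through the periods of $f$. Proposition 5.3 makes this quantitative.

## 3 Main Results

### 3.1 The Sharp Modulus

Let $\Phi$ be the function in the abstract.

**Theorem 3.1 (Upper bound).** There is $\sigma_0=\sigma_0(p,d,m,\gamma,K)>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there is $C<\infty$ such that
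$$\Omega_J(\varepsilon)\le C\big(\varepsilon+J^{1-p}\Phi(J^p\varepsilon)\big)\qquad\text{for all }J\ge2,\ \varepsilon>0.$$

**Theorem 3.2 (Lower bound).** Let $d\ge3$ and $f(x)=\chi(x\cdot\mathbf e)\sum_i\cos x_i$, where $\chi$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For all $m,\gamma,\sigma,\alpha>0$ there is $c>0$ such that
$$\Omega_J(\varepsilon)\ge c\big(\varepsilon+J^{1-p}\Phi(J^p\varepsilon)\big)\qquad\text{for all }J\ge2,\ \varepsilon>0.$$

**Corollary 3.3 (Optimal remainder and logarithmic stability).** In the setting of Theorem 3.1,

1. $\Omega_J(\varepsilon)\le C(\varepsilon+J^{-p/2})$;
2. $\sup_J\Omega_J(\varepsilon)\le C(\log\frac1\varepsilon)^{-\frac32(p-2)}$ for $\varepsilon\le\frac12$.

In the setting of Theorem 3.2, no bound $C\varepsilon+r_J$ with $r_J=o(J^{-p/2})$ holds. Moreover, for each fixed $J\ge2$, $\Omega_J(\varepsilon)$ is at least a positive multiple of the bound in (2) as $\varepsilon\to0$.

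**Remark.** The examples behind Theorem 3.2 have bounded centered moments. Translating them together with $f$ makes their raw moments bounded too. They therefore also limit any estimate whose constants depend on raw moments and on the bounds in Assumption 1.

### 3.2 Failure of Hölder Continuity

Theorem 3.2 places an outlier in the initial data. The next result shows that the noise creates the required configuration by itself.

**Theorem 3.4.** Let Assumption 2 hold, and let $J\ge2$, $Jd\ge3$ and $m,\gamma,\sigma,\alpha,T>0$. Suppose the support of the law of $Z_0^1$ contains two points $(x_0,v_0)$ and $(x_0+r_0\mathbf e,v_0)$ with $r_0>0$. Let $\tilde Z_0^j=Z_0^j+(\sqrt\varepsilon\,\mathbf e,0)$, so that $\mathcal E_0=\varepsilon$. Then there is $C<\infty$ such that, for all small $\varepsilon$,
$$\sup_{t\le T}\mathbf E\,\mathcal E_t\ge\exp\Big(-C\big(\log\log\tfrac1\varepsilon\big)^4\Big).$$

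The right-hand side eventually exceeds every positive power of $\varepsilon$. For example, (1.2) is false with $C_2=0$ for the Ackley function, with particles started at rest and uniformly in a box.

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

Constants $C_0$ depend only on $p,d,m,\gamma,K$. Constants $C$ may also depend on $\sigma,\alpha,B$ and the Lipschitz constant of $f$. We choose $\sigma_0$ so that the finitely many terms $C_0\sigma$ and $C_0\sigma^2$ below can be absorbed.

**Step 1: Splitting the difference.** Let $Az=(z_v,-(z_x+\gamma z_v)/m)$ and $\iota x=(0,x/m)$. The eigenvalues of $A$ have negative real parts. So there are $\lambda>0$ and an inner product, with norm $\|\cdot\|\ge|\cdot|$, such that $\langle z,Az\rangle\le-4\lambda\|z\|^2$.

Let $\bar z'=A\bar z+\iota M$ with $\bar z_0=\mathbf EZ_0^1$. Put $P^j=Z^j-\bar z$, $n^j=\|P^j\|$ and $L=\operatorname{avg}n^k$. Then
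$$dP^j=AP^jdt+\sigma\iota S(X^j-M)\,dW^j,\qquad |X^j-M|\le n^j+KL.$$

Next let $\Xi'=A\Xi+\iota D$ with $\Xi_0=0$, and put $r=D-\Xi_x$. Thus
$$\Xi_x'=\Xi_v,\qquad m\,\Xi_v'=-\gamma\,\Xi_v+r.\tag{4.1}$$
By (2.3), we have $\delta Z^j=\Xi+\zeta^j+\xi^j$, where
$$\begin{aligned}d\zeta^j&=A\zeta^jdt+\sigma\iota\,\mathsf S^j(\zeta^j_x)\,dW^j,&\zeta^j_0&=\delta Z_0^j,\\ d\xi^j&=A\xi^jdt+\sigma\iota\,\mathsf S^j(\xi^j_x-r)\,dW^j,&\xi_0^j&=0.\end{aligned}$$
Formula (2.2) with $x=\bar z_x$ gives $r=\sum_k(\pi^k-\tilde\pi^k)P_x^k+\sum_k\tilde\pi^k(\zeta_x^k+\xi_x^k)$. This yields two bounds:
$$|r|\le K\big(L+\operatorname{avg}\|\zeta^k\|+\operatorname{avg}\|\xi^k\|\big),\tag{4.2}$$
$$|r|\le F+C\operatorname{avg}\big[(n^k+L)(|\Xi_x|+|\xi_x^k|)\big]+K\operatorname{avg}\|\xi^k\|,\tag{4.3}$$
where $F:=C\operatorname{avg}[(n^k+L)(|\zeta^k|\wedge1)]+K\operatorname{avg}|\zeta^k|$.

**Step 2: Conditional moments.** Define
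$$[\![U]\!]=\sup_te^{2\lambda t}\,\mathbf E\big[|U_t|^{4p}\mid\mathcal F_0\big]^{1/(4p)}.$$
If $dU=AU\,dt+\sigma\iota\Sigma\,dW$, variation of constants and the Burkholder–Davis–Gundy (BDG) and Minkowski inequalities give
$$[\![U]\!]\le C_0|U_0|+C_0\sigma[\![\Sigma]\!].$$
Apply this to $P^j,\zeta^j,\xi^j$, first on a finite horizon, where all terms are finite. Average over $j$, use (4.2), and absorb the terms with a factor $\sigma$. We obtain
$$[\![n^j]\!]\le C(n_0^j+L_0),\qquad[\![\zeta^j]\!]\le C|\delta Z^j_0|,\qquad[\![\xi^j]\!]+[\![r]\!]\le C\big(L_0+\mathcal E_0^{1/2}\big).\tag{4.4}$$

Set $\mathcal Y=|\Xi|^2+\operatorname{avg}|\xi^k|^2$. By (4.1), $|\Xi_t|\le C\int_0^t|r|$. Therefore
$$\mathbf E\,\mathcal E_t\le C\varepsilon+3\,\mathbf E\mathcal Y_t,\qquad \mathbf E[\mathcal Y_t^2\mid\mathcal F_0]^{1/2}\le C(L_0^2+\mathcal E_0).\tag{4.5}$$

Let $\Delta^k=|\delta Z_0^k|\wedge1$. By (4.4) and the conditional Hölder inequality,
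$$\mathbf E[F_t^2\mid\mathcal F_0]^{1/2}\le Ce^{-2\lambda t}\Big(\operatorname{avg}(n_0^k\Delta^k)+J^{-2}\sum_{k\ne l}n_0^k\Delta^l+\mathcal E_0^{1/2}\Big).$$
By independence, the last two terms have second moment at most $C\varepsilon$. The first has second moment at most $(\mathbf E\,n_0^1\Delta^1)^2+J^{-1}\mathbf E(n_0^1\Delta^1)^2$. Since $\Delta^1\le1$, Hölder's inequality gives $\mathbf E(n^1_0\Delta^1)^2\le C\varepsilon^{1-2/p}$. Hence
$$\mathbf EF_t^2\le Ce^{-4\lambda t}\big(\varepsilon+J^{-1}\varepsilon^{1-2/p}\big).\tag{4.6}$$

**Step 3: The bad event.** For $R\ge1$, define
$$\tau_R=\inf\{t:L_t\ge Re^{-\lambda t}\},\qquad w^j=\big(1+(8e^{\lambda t}n^j/R)^2\big)^{1/2}.$$
Before $\tau_R$ we have $\operatorname{avg}w^k\le9$. By Itô's formula, the drift of $w^j$ is then at most $-3\lambda(w^j-1/w^j)+C_0\sigma^2w^j$. Thus
$$dw^j\le(3\lambda-2\lambda w^j)\,dt+\nu^j\cdot dW^j,\qquad|\nu^j|\le\min\big\{C_0\sigma w^j,\ Ce^{\lambda t}(n^j+L)/R\big\}.\tag{4.7}$$

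Let $\mathsf M_t=\operatorname{avg}\int_0^{t\wedge\tau_R}\nu^k\cdot dW^k$, and suppose $L_0\le R/4$. Then $\operatorname{avg}w_0^k\le3$, and (4.7) gives $\operatorname{avg}w_t^k\le3+2\sup|\mathsf M|$ up to $\tau_R$. At time $\tau_R$ the average is at least $8$. So $\tau_R<\infty$ forces $\sup|\mathsf M|\ge2$. By BDG and (4.4), on $\{L_0\le R/4\}$,
$$\mathbf P(\tau_R<\infty\mid\mathcal F_0)\le C(\Theta/R)^{4p},\qquad\Theta:=J^{-1}\Big(\sum_k(n_0^k)^2\Big)^{1/2}.$$
Combine this with (4.5), the conditional Cauchy–Schwarz inequality and Lemma 5.1. For $R$ above a constant $R_0\ge1$,
$$\mathbf E[\mathcal Y_t;\tau_R<\infty]\le C\varepsilon+C\,\mathbf E[L_0^2;L_0>R/4]+CR^2\,\mathbf E\big(1\wedge\tfrac\Theta R\big)^{2p}\le C\varepsilon+CJ^{1-p}R^{2-p}.\tag{4.8}$$

**Step 4: The good event.** Put $\Lambda=(Re^{-\lambda t})^{2/3}$ and define
$$\mathcal A_\circ=e^{\lambda t/3}\operatorname{avg}\big(w^k\|\xi^k\|^2\big),\qquad\mathcal A=\mathcal A_\circ+e^{\lambda t/3}\Lambda^2\operatorname{avg}\big(w^k|\xi_x^k|^2\big),$$
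$$\mathcal B=|\gamma\Xi_x+m\Xi_v|^2+|\Xi_v|^2+\Lambda^2|\Xi_x|^2.$$

We work before $\tau_R$. By (4.7), the drift of $w^k$ is at most $\lambda w^k$. In the second part of $\mathcal A$ this growth is cancelled by the decay of $e^{\lambda t/3}\Lambda^2=R^{4/3}e^{-\lambda t}$.

The transport terms obey $2\Lambda^2z_x\cdot z_v\le\Lambda(\Lambda^2|z_x|^2+|z_v|^2)$. The Itô correction of $\|\xi^k\|^2$ and its covariation with $w^k$ contribute at most $C_0\sigma^2w^k(\|\xi^k\|^2+|r|^2)$. Consequently
$$\operatorname{drift}\mathcal A\le-6\lambda\mathcal A_\circ+\Lambda\mathcal A+C_0\sigma^2\big(\mathcal A_\circ+e^{\lambda t/3}|r|^2\big).$$
By (4.1) and Young's inequality,
$$\mathcal B'\le\Lambda\mathcal B+C_0\sqrt{\mathcal B}\,|r|\le(\Lambda+Ce^{-\lambda t/3})\mathcal B+\sigma^2e^{\lambda t/3}|r|^2.$$

We also have $n^k+L\le2\Lambda^{3/2}w^k$. So (4.3) and the Cauchy–Schwarz inequality with weights $w^k$ give
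$$e^{\lambda t/3}|r|^2\le3e^{\lambda t/3}F^2+Ce^{\lambda t/3}\Lambda(\mathcal A+\mathcal B)+3K^2\mathcal A_\circ.$$
For small $\sigma$, the total coefficient of $\mathcal A_\circ$ is negative. Since $e^{\lambda t/3}\Lambda=R^{2/3}e^{-\lambda t/3}$,
$$\operatorname{drift}(\mathcal A+\mathcal B)\le CR^{2/3}e^{-\lambda t/3}(\mathcal A+\mathcal B)+Ce^{\lambda t/3}F^2.$$
Both energies vanish at time zero, and $\mathcal Y\le C(\mathcal A+\mathcal B)$. An integrating factor, localization and (4.6) yield
$$\mathbf E[\mathcal Y_t;t<\tau_R]\le Ce^{CR^{2/3}}\big(\varepsilon+J^{-1}\varepsilon^{1-2/p}\big).\tag{4.9}$$

**Step 5: Choice of $R$.** Let $z=J^p\varepsilon$. By (4.5), (4.8) and (4.9), for all $R\ge R_0$,
$$\Omega_J(\varepsilon)\le Ce^{CR^{2/3}}\big(\varepsilon+J^{1-p}z^{1-2/p}\big)+CJ^{1-p}R^{2-p}.$$
If $z\ge1$, take $R=R_0$. If $z<1$, then $\varepsilon\le J^{1-p}z^{1-2/p}$, and we take $R=R_0+(c\log\frac1z)^{3/2}$ with $c$ small. Both terms are then at most $CJ^{1-p}\Phi(z)$. ∎

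### 4.2 Proof of Theorem 3.2

We use the objects $\varphi,G,v,N$ of Section 5.2, with $n=d$ and $g(x)=\sum_i\cos x_i$. No constant in this subsection depends on $J$.

For $R>0$, set $\varrho=JR$. For $0<a\le1$, consider the deterministic initial data
$$Z_0^1=(\varrho\mathbf e,\varrho v),\qquad\tilde Z_0^1=Z_0^1-(a\mathbf e,0),\qquad Z_0^k=\tilde Z_0^k=z_*:=(-\varrho\mathbf e,0)\quad(k\ge2).\tag{4.10}$$

**Lemma 4.1 (One outlier).** There are positive constants $c,c_1$ and $R_1,\varrho_1\ge1$ such that the data (4.10) satisfy $\mathfrak E:=\sup_{t\le1}\mathbf E\,\mathcal E_t\ge cR^2$ in each of the following cases:

(a) $R\ge R_1$ and $a\ge e^{-c_1R^{2/3}}$;

(b) $R\le R_1$, $\varrho\ge\varrho_1$ and $a=1$.

*Proof.* We choose small constants in the order $\vartheta$, $t_0$, $(\vartheta',c_1)$, and then large constants $R_1$ and $\varrho_1$. In particular, $\varrho$ is large in both cases. Write $\operatorname{avg}'$ for the average over $k\ge2$, and $\bar X=\operatorname{avg}'X^k$.

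**Step 1: The configuration persists.** In either swarm, the coefficients of particle $k$ are bounded by $C(|Z^k-z_*|+\operatorname{avg}|Z^l-z_*|)$. Initially the average is at most $4R$. For small $t_0$, the BDG and Minkowski inequalities give, after averaging over $k$ and absorbing,
$$\mathbf E\sup_{t\le t_0}|Z_t^k-Z_0^k|^2\le Ct_0\big(|Z_0^k-z_*|+R\big)^2,\qquad\sup_{t\le t_0}\mathbf E|D_t|^2\le CR^2.\tag{4.11}$$
Let $\tau$ be the minimum of $t_0$ and the first time at which, in either swarm,
$$|Z^1-(\varrho\mathbf e,\varrho v)|\ge\vartheta\varrho\qquad\text{or}\qquad\operatorname{avg}'|Z^k-z_*|^2\ge\vartheta^2R^2.$$
Choose $t_0\le1$ so that $\mathbf P(\tau<t_0)\le1/8$.

Before $\tau$, every particle $k\ge2$ lies in the region where $f=0$, and particle $1$ lies where $f=g$. Hence $M=\bar X+\pi^1(X^1-\bar X)$, with $\pi^1=(1+(J-1)e^{\alpha g(X^1)})^{-1}$. Putting $\varsigma=2J(\pi^1-\tilde\pi^1)$, we obtain
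$$\varsigma^2\asymp G(X^1,\delta X^1),\qquad D=R\varsigma\big(\mathbf e+O(\vartheta)\big)+O\big(|\delta X^1|/J+|\delta\bar X|\big).\tag{4.12}$$
The last error is $O(\mathcal E^{1/2})$.

**Step 2: Transfer to the other particles.** At each time before $\tau$, at least half of the indices $k\ge2$ satisfy $|Z^k-z_*|\le2\vartheta R$ in both swarms. For these indices, $X^k-M$ and $\tilde X^k-\tilde M$ have direction $-\mathbf e+O(\vartheta)$. Thus (2.4) and (4.12) give
$$R^2\varsigma^2+|D|^2\le C\big(\operatorname{avg}|\delta S^k|^2+\mathcal E\big).$$
Apply Itô's formula to $\operatorname{avg}|\delta V^k|^2$ on $[0,t_0]$, without stopping. By (4.11), it gives $\mathbf E\int_0^{t_0}\operatorname{avg}|\delta S^k|^2dt\le C(\mathfrak E+R\sqrt{\mathfrak E})$. Therefore
$$\mathbf E\int_0^\tau\big(R^2\varsigma^2+|D|^2\big)dt\le C\big(\mathfrak E+R\sqrt{\mathfrak E}\big).\tag{4.13}$$
It suffices to bound the left-hand side below by a multiple of $R^2$.

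**Step 3: Case (a).** We use fast time, including for stopping times, with horizon $T'=t_0R^{2/3}$. Take
$$(y,u)=(y^1,u^1),\qquad\theta=X^1,\qquad\Upsilon=\varrho R^{-2/3}\ge R^{1/3}.$$
Let $U=\vartheta'R^{1/3}$ with $\vartheta'\le\vartheta$, and let $\Pi=|\delta X^1|+|\delta\bar X|$.

Before $\tau$, the vectors $X^1-M$ and $\tilde X^1-\tilde M$ have direction $\mathbf e+O(\vartheta)$, and $|\varsigma|\le C(N\wedge1)$. By (2.4), (2.5) and (4.12), there is a fixed nonzero multiple $s$ of $\varsigma$ such that
$$|\Gamma^1-sI_d|\le C\big(\vartheta(N\wedge1)+\Pi/R\big),\qquad|b^1|\le CR^{-2/3}N+CR^{-1/3}\big(N\wedge1+\Pi/R\big).$$
While $N\le U$, we have $R^{-1/3}\le2\vartheta/(1+N)$. Hence there is $\eta_1>0$ such that, for $\vartheta\le\eta_1$, Proposition 5.3 applies up to
$$\tau_*=\tau\wedge\inf\{t':N\ge U\}\wedge\inf\{t':\Pi\ge\eta_1R(N\wedge1)\}.$$
We show that the third time is unlikely to come first.

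*Before $N$ reaches $1$.* Let $H,\nu,c_*$ be given by Proposition 5.3, and put
$$h^2=(c_*/2)^2\big(|y^1|^2+\operatorname{avg}'|y^k|^2\big)+|u^1|^2+\operatorname{avg}'|u^k|^2.$$
Then $N+\Pi\le Ch$, $h_0\le CN_0$ and $|D|\le C(RN+h)$. By (2.5), the drift $\mu_h$ and volatility $\nu_h$ of $\log h$ satisfy
$$\mu_h\le c_*/4+CR^{-1/3}+CN^2/h^2,\qquad|\nu_h|^2\le CR^{-2}+CN^2/h^2.$$
In this phase the drift of $H$ is at least $c_*/2+\frac25|\nu|^2$.

Consider $\Psi=\exp(\frac34(\log h-H))\asymp(h/N)^{3/4}$. Its relative Itô correction is
$$\tfrac9{32}|\nu_h-\nu|^2\le\tfrac3{10}|\nu|^2+C|\nu_h|^2.$$
The drift of $H$ absorbs the first term. For large $R$, the drift of $\Psi$ is therefore at most $C\Psi N^2/h^2\le C$.

The third time can occur in this phase only if $\Psi\ge cR^{3/4}$. By optional stopping, this has probability at most $C(1+T')R^{-3/4}$, which is below $1/8$ for large $R$.

*After $N$ reaches $1$.* By (5.3), there is $c_2\in(0,1)$, independent of $\vartheta$, such that $N$ falls back to $c_2$ by time $\tau_*$ with probability at most $1/8$. Up to $\tau_*$ we also have
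$$\Pi\le1+UT'+2\vartheta R\le4\vartheta R.$$
We take $4\vartheta<\eta_1c_2$. Then the third time cannot occur while $N\ge c_2$.

*Conclusion.* By (5.4), $\mathbf E\tau_*\le C(1+(c_1+\vartheta'^2)R^{2/3})$. This is at most $T'/8$ for suitable $c_1,\vartheta',R_1$, so $\mathbf P(\tau_*\ge T')\le1/8$.

We have excluded four events, each of probability at most $1/8$. Thus $N$ reaches $U$ before $\tau$ with probability at least $1/2$. At that moment $|\delta V^1|\ge\vartheta'R/2$, because $\varphi$ is bounded. Returning to the original time, (2.1), BDG and Grönwall's inequality give
$$\frac{\vartheta'^2R^2}8\le\mathbf E\sup_{t\le\tau}|\delta Z_t^1|^2\le C+C\,\mathbf E\int_0^\tau|D|^2dt.$$
For large $R_1$, this is the required lower bound in (4.13).

**Step 4: Case (b).** By (2.1) and (4.11), for $t_1\le t_0$,
$$\mathbf E\sup_{t\le t_1}|\delta Z_t^1-\delta Z_0^1|^2\le Ct_1(1+R_1^2).$$
Choose $t_1$ so that, with probability at least $3/4$, we have $\tau=t_0$ and $|\delta Z^1-\delta Z_0^1|\le1/2$ on $[0,t_1]$.

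On this event, $\varphi(\delta X^1)\ge c$ and $|V^1/\varrho-v|\le\vartheta$. Moreover, $\delta X^1$ moves by at most $\ell/\varrho$ on each interval of length $\ell/\varrho$, where $\ell$ comes from Lemma 5.2. Applying that lemma on consecutive intervals gives $\int_0^{t_1}\varsigma^2dt\ge ct_1$ for $\varrho\ge\varrho_1$. ∎

*Proof of Theorem 3.2.* Time zero shows that $\Omega_J(\varepsilon)\ge\varepsilon$.

Suppose $\varrho^2\ge J$, and let $\beta=\varrho^{-p}\min\{8^{-p}B,1/2\}$. Let each initial pair equal the pair $(Z_0^1,\tilde Z^1_0)$ of (4.10) with probability $\beta$, and $(z_*,z_*)$ otherwise. The centered $p$-th moments are at most $B$, and $\mathbf E\,\mathcal E_0\le\varrho^{-p}a^2$.

Since $J\beta\le1/2$, there is exactly one outlier with probability at least $J\beta/2$. In both cases of Lemma 4.1 we obtain
$$\Omega_J(\varrho^{-p}a^2)\ge cJ^{1-p}R^{2-p}.\tag{4.14}$$

Let $z=J^p\varepsilon$. If $z<R_1^{-p}$, use case (a) with $a=\sqrt z$ and $R=\max\{R_1,(c_1^{-1}\log\frac1a)^{3/2}\}$. Then $\varrho^{-p}a^2\le\varepsilon$ and $R^{2-p}\ge c\,\Phi(z)$, as required.

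If $z\ge R_1^{-p}$, take $a=1$ and $R=z^{-1/p}\le R_1$. Then $\varrho^{-p}=\varepsilon$ and
$$J^{1-p}\Phi(z)\le CJ^{1-p}R^{2-p}=C\varepsilon\varrho^2/J.$$
If $\varrho\ge\max\{\varrho_1,\sqrt J\}$, use (4.14) in case (b). Otherwise the last expression is at most $C\varepsilon$, and the bound from time zero suffices. ∎

### 4.3 Proof of Corollary 3.3

For $z=J^p\varepsilon\ge1$, Young's inequality gives $J^{1-p}\Phi(z)=J^{-1}\varepsilon^{1-2/p}\le\varepsilon+J^{-p/2}$. For $z<1$, we have $J^{1-p}\Phi(z)\le J^{-p/2}$. This proves (1).

For (2), use (1) when $J^p>\varepsilon^{-1/2}$. Otherwise $\Phi(z)\le\Phi(\sqrt\varepsilon)$.

For sharpness, take $\varepsilon=\vartheta J^{-p/2}$. For large $J$, Theorem 3.2 gives $\Omega_J(\varepsilon)\ge c\,\vartheta^{1-2/p}J^{-p/2}$. For small fixed $\vartheta$, this exceeds $C\varepsilon$ by a multiple of $J^{-p/2}$. The claim for fixed $J$ is immediate from Theorem 3.2. ∎

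### 4.4 Proof of Theorem 3.4

Constants may now depend on $J$. We view $X$ and $V$ as vectors in $\mathbf R^n$, with $n=Jd$. Put $w_\infty=e^{-\alpha f_\infty}$ and
$$g(\theta)=\frac{w_\infty(\theta^1)}{\sum_kw_\infty(\theta^k)}.$$

The periods of $g$ form a closed subgroup containing a lattice. They form a lattice unless $\nabla g\cdot y\equiv0$ for some $y\neq0$. To exclude this, place every $\theta^l$ with $l\ne k$ at a maximum point of $w_\infty$. The identity becomes $\nabla w_\infty\cdot y^k\equiv0$, which forces $y^k=0$ by Assumption 2. So Section 5.2 applies to $g$, and we let $v\in\mathbf R^n$ be the unit vector chosen there.

**Step 1: Rough bounds.** For large $R$, set $h^2=|y|^2+|u|^2$, with $y,u$ as in (2.5). Let $\tau^\circ$ be the first time at which $\{X^k\}$ has diameter at least $4R$.

Before $\tau^\circ$, (2.2) gives $|D|\le CR|y|$. The coefficients of the difference in fast time are therefore bounded by $Ch$. By Itô's formula, the process
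$$h_t^{-1}\exp(-C_1R^{2/3}t),\quad\text{stopped at }\tau^\circ,\tag{4.15}$$
is a supermartingale for some constant $C_1$. Since $h^2\le J\mathcal E$, every stopping time $\tau\le T\wedge\tau^\circ$ also satisfies
$$\mathbf Eh_\tau^2\le J\varepsilon+CR^{2/3}\sup_{t\le T}\mathbf E\,\mathcal E_t.\tag{4.16}$$

**Step 2: Amplification.** Set $a_1=2$ and $a_k=1$ for $k\ge2$. Fix $c_0>0$ so small that $N\asymp h$ and $N<1$ whenever $h\le c_0$.

We claim that there are $\vartheta,c_1>0$ and $t_0\le T/2$ with the following property. Let $R$ be large, and start from any state with
$$\max_k|X^k-a_kR\mathbf e|\le\vartheta R,\qquad|V-Rv|\le\vartheta R,\qquad h\ge e^{-c_1R^{2/3}}.\tag{4.17}$$
Then, with probability at least $1/2$, we have $h\ge c_0$ at some time before $t_0\wedge\tau^\circ$.

We may assume $h<c_0$ initially. Stop at $t_0$, when $h=c_0$, or when one of the first two deviations in (4.17) reaches $2\vartheta R$. The last alternative has probability at most $Ct_0/\vartheta^2$.

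Until this stopping time all particles are far from the origin. Assumption 2 gives $\pi^1-\tilde\pi^1=g(X)-g(\tilde X)+o(1)|y|$ as $R\to\infty$. By (2.2) with $x=R\mathbf e$,
$$D=R\big(g(X)-g(\tilde X)\big)\mathbf e+O\big((\vartheta+o(1))R|y|\big).$$
In both swarms, $X^j-M$ has direction $\mathbf e+O(\vartheta)$ for $j=1$, and $-\mathbf e+O(\vartheta)$ for $j\ge2$.

By (2.4) and (2.5), the block diagonal matrix $\Gamma$ is therefore within $O((\vartheta+o(1))N)$ of $s\,\mathsf O$. Here $\mathsf O$ is diagonal with entries $\pm1$, and $s$ is a fixed nonzero multiple of $g(X)-g(\tilde X)$. Also $|b|\le CR^{-1/3}N$.

For small $\vartheta$, Proposition 5.3 applies with $\theta=X$ and $\Upsilon=R^{1/3}$. By (5.4), the stopping time has expectation at most $C(c_1+R^{-2/3})$ in the original time. Choose $t_0$ so that $Ct_0/\vartheta^2\le1/4$. Then choose $c_1$ so that this expectation is at most $t_0/4$ for large $R$. Markov's inequality proves the claim.

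**Step 3: Reaching the unstable configuration.** Fix a small $t_1\le T/2$ with $C_1t_1\le c_1/4$. Let
$$r(t)=r_0(R/r_0)^{\chi_1(t/t_1)},$$
where $\chi_1$ is smooth and nondecreasing, equals $0$ on $[0,\frac13]$ and equals $1$ on $[\frac23,1]$. Let $\chi_2$ be smooth, equal to $1$ near $0$ and equal to $0$ on $[\frac13,1]$. Define
$$\psi^k(t)=x_0-r_0\mathbf e+a_kr(t)\mathbf e+t\,\chi_2(t/t_1)\,v_0+(t-t_1)\,\chi_2(1-t/t_1)\,Rv^k.$$
The last two terms are $O(t_1r)$, and $|\psi'|+|\psi''|\le C_{t_1}(\log R)^2r$.

Let $\mathcal T$ be the event that $|X-\psi|$ and $|V-\psi'|$ stay below $\vartheta r/2$ on $[0,t_1]$. On $\mathcal T$, for large $R$, we have $\tau^\circ>t_1$, and the first two conditions in (4.17) hold at time $t_1$.

By the support assumption, $|Z_0-(\psi(0),\psi'(0))|\le\vartheta r_0/4$ with a positive probability independent of $R$. Condition on such an initial state. Inside the tube,
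$$X^j-M=r\big(\pm c^j\mathbf e+O(\vartheta+t_1)\big),\qquad (KJ)^{-1}\le c^j\le1.$$
For small $\vartheta$ and $t_1$, the matrix $S(X^j-M)$ has norm at most $Cr$, and its inverse has norm at most $C/r$.

By Girsanov's theorem, there is a measure $\mathbf Q$ under which $V$ has drift $\psi''$ until it leaves the tube. The required shift of the Brownian motions is bounded by $C(\log R)^2$. Hence
$$\mathbf E\,(d\mathbf Q/d\mathbf P)^2\le e^{C(\log R)^4}.$$

Since $r$ is nondecreasing, the drift of $|V-\psi'|^2/r^2$ under $\mathbf Q$ is bounded above by a constant independent of $R$ and $t_1$. For $t_1<1/2$, the position constraint cannot be the first to fail. Therefore, for small $t_1$,
$$\mathbf Q(\mathcal T^c)\le\tfrac14+Ct_1/\vartheta^2\le\tfrac12.$$
The Cauchy–Schwarz inequality now gives $\mathbf P(\mathcal T)\ge e^{-C(\log R)^4}$.

**Step 4: Conclusion.** Define $R$ by $\varepsilon=e^{-c_1R^{2/3}}$, so that $h_0\ge e^{-c_1R^{2/3}/2}$. By (4.15),
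$$\mathbf P\big(\mathcal T,\ h_{t_1}<e^{-c_1R^{2/3}}\big)\le e^{-c_1R^{2/3}/4},$$
which is negligible compared with $\mathbf P(\mathcal T)$.

By Step 2 and the Markov property, $h$ reaches $c_0$ before $T\wedge\tau^\circ$ with probability at least $e^{-C(\log R)^4}$. Insert this in (4.16), and note that $\log R\asymp\log\log\frac1\varepsilon$. ∎

## 5 Auxiliary Results

### 5.1 A Tail Bound for the Initial Width

The following bound is of Fuk–Nagaev type [17].

**Lemma 5.1.** Let $n^1,\dots,n^J\ge0$ be i.i.d. with $\mathbf E(n^1)^p\le B'$. Set $L=\operatorname{avg}n^k$ and $\Theta=J^{-1}(\sum_k(n^k)^2)^{1/2}$. For $x\ge1+2\mathbf En^1$,
$$\mathbf P(L>x)+\mathbf E\big(1\wedge\Theta/x\big)^{2p}\le C(p,B')\,J^{1-p}x^{-p}.$$

*Proof.* Some $n^k$ exceeds $Jx$ with probability at most $B'J(Jx)^{-p}$. Outside this event, we may replace $n^k$ by $\hat n^k=n^k\mathbf 1_{n^k\le Jx}$, which satisfies $\mathbf E(\hat n^k)^{2p}\le B'(Jx)^p$. Rosenthal's inequalities [18], for centered and for nonnegative sums, give
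$$\mathbf E\Big|\sum_k(\hat n^k-\mathbf E\hat n^k)\Big|^{2p}+\mathbf E\Big(\sum_k(\hat n^k)^2\Big)^p\le C\Big[\big(J\,\mathbf E(\hat n^1)^2\big)^p+J\,\mathbf E(\hat n^1)^{2p}\Big]\le CJ(Jx)^p.$$
Divide by $(Jx/2)^{2p}$ and use Markov's inequality. ∎

### 5.2 Averaging along Fast Trajectories

Let $g\in C^1(\mathbf R^n)$, and suppose its group of periods is a lattice $\mathscr L$. Choose a basis $k_1,\dots,k_n$ of $\mathbf R^n$ such that $y\in\mathscr L$ exactly when all $k_i\cdot y\in2\pi\mathbf Z$. Fix a unit vector $v$ for which the numbers $k_i\cdot v$ are rationally independent. Define
$$\varphi(y)=\sum_i(1-\cos k_i\cdot y),\qquad G(\theta,y)=|g(\theta)-g(\theta-y)|^2,\qquad N=\big(|u|^2+\varphi(y)\big)^{1/2}.$$
Then $\varphi\asymp\operatorname{dist}(y,\mathscr L)^2$, and
$$G\le C\varphi,\qquad|\nabla\varphi|+|\nabla_yG|\le C\sqrt\varphi,\qquad u\cdot\nabla^2\varphi\,u\ge(c-C\varphi)|u|^2.\tag{5.1}$$

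**Lemma 5.2.** There are $\ell,\eta_0,c>0$ such that every $C^1$ path with $|\theta'-v|\le\eta_0$ satisfies
$$\frac1\ell\int_0^\ell G(\theta_t,y)\,dt\ge c\,\varphi(y)\qquad\text{for all }y.$$

*Proof.* Consider the functions $(g-g(\cdot-y))/\sqrt{\varphi(y)}$, for $y\notin\mathscr L$, on the torus $\mathbf R^n/\mathscr L$. Their closure in the uniform norm is compact. It adds only functions $\nabla g\cdot y'$ with $y'\ne0$. No function in this closure vanishes identically, since the periods of $g$ are exactly $\mathscr L$. The means of their squares are therefore bounded below.

The flow $\theta\mapsto\theta+tv$ is uniquely ergodic. Time averages converge to means uniformly in the starting point and over this compact family, which determines $\ell$. Equicontinuity then allows a displacement of the path by $\ell\eta_0$, for small $\eta_0$. ∎

### 5.3 Growth of the Difference

**Proposition 5.3.** Let $n\ge3$ and $K_1\ge1$. There are $\eta,c_*,C>0$, depending only on $K_1$ and the data of Section 5.2, with the following property.

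Let $dy=u\,dt$ and $du=b\,dt+\Gamma dW$ be Itô processes in $\mathbf R^n$, with deterministic $N_0>0$, and put $\omega=(1+N^2)^{-1}$. Let $\theta$ be an adapted $C^1$ path, $\Upsilon>0$ a constant, and $\tau$ a bounded stopping time. Suppose that before $\tau$:

1. $|\theta'/\Upsilon-v|\le\eta$ and $1+|u|\le\eta\Upsilon$;
2. $|b|\le\eta\,\omega N$;
3. $|\Gamma-s\,\mathsf O|\le\eta(N\wedge1)$, where $\mathsf O$ is orthogonal and the scalar $s$ satisfies $G(\theta,y)/K_1\le s^2\le K_1G(\theta,y)$.

Then $N>0$ on $[0,\tau]$, and there is an Itô process $H$ such that, on this interval,
$$|H-\log N|\le C,\qquad dH=\mu\,dt+\nu\cdot dW,\qquad\mu\ge c_*\omega+\tfrac25|\nu|^2.\tag{5.2}$$
Consequently, for every stopping time $\tau_1\le\tau$ and every $x>0$,
$$\mathbf P\Big(\inf_{[\tau_1,\tau]}N\le xN_{\tau_1}\ \Big|\ \mathcal F_{\tau_1}\Big)\le Cx^{4/5}.\tag{5.3}$$
If $N_0\le1\le U$, then also
$$\mathbf E\big[\tau\wedge\inf\{t:N_t\ge U\}\big]\le C\big(\log(1/N_0)+U^2\big).\tag{5.4}$$

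*Proof.* We work first up to the time when $N$ would reach zero. The hypotheses and (5.1) give
$$\sqrt\varphi+|s|+|\Gamma|\le C\sqrt\omega\,N,\qquad|\Gamma-s\,\mathsf O|\le C\eta\sqrt\omega\,N,\qquad\Upsilon^{-1}\le C\eta\sqrt\omega.$$
Also $\omega\asymp(1+|u|^2)^{-1}$. We build $H$ from three processes $H_i$, with drifts $\mu_i$ and volatilities $\nu_i$. In Steps 1–4, constants do not depend on the small parameters $\beta,\kappa,\eta$.

**Step 1: Transience.** Set $q=|u|^2+\kappa^2\varphi$, so that $\kappa^2N^2\le q\le N^2$. Define
$$H_0=\frac12\log q-\frac{\kappa^2\varphi}{2(1+|u|^2)}.$$
Since $\kappa^2|u\cdot\nabla\varphi|\le C\kappa q$, the transport term is
$$u\cdot\nabla_yH_0=\frac{\kappa^2(u\cdot\nabla\varphi)(1-\kappa^2\varphi)}{2q(1+|u|^2)}=O(\kappa\omega).$$

For $\Gamma=s\,\mathsf O$, the Itô correction of $\frac12\log q$ is
$$\frac{s^2}2\Big(\frac nq-\frac{2|u|^2}{q^2}\Big)\ge\frac{s^2}{2q}.$$
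This is the only use of $n\ge3$. The error $\Gamma-s\,\mathsf O$ and the drift $b$ contribute $O(\eta\omega/\kappa^2)$. The second term of $H_0$ has Itô correction $O(\kappa^2\omega)$ and volatility $O(\kappa^2\sqrt\omega)$. Thus
$$\mu_0\ge\frac{s^2}{2q}-C\Big(\kappa+\frac\eta{\kappa^2}\Big)\omega,\qquad|\nu_0|\le\frac{|s|}{\sqrt q}+C\Big(\kappa+\frac\eta\kappa\Big)\sqrt\omega.$$

**Step 2: The cross term.** Set $H_1=\omega\,(u\cdot\nabla\varphi)/N^2$, which is bounded. By (5.1) and $|u|^2=N^2-\varphi$,
$$u\cdot\nabla_yH_1\ge\frac{\omega(c-C\varphi)|u|^2}{N^2}-\frac{C\omega|u|^2\varphi}{N^4}\ge c\,\omega-\frac{C\varphi}{N^2}.$$
Moreover, $|\nabla_uH_1|\le C\omega\sqrt\varphi/N^2$ and $|\nabla_u^2H_1|\le C\omega\sqrt\varphi/N^3$. So $b$ contributes $O(\eta\omega)$, and the Itô correction is $O(\sqrt{\omega\varphi}/N)$. By Young's inequality, for small $\eta$ and a smaller $c$,
$$\mu_1\ge c\,\omega-C\varphi/N^2,\qquad|\nu_1|\le C\sqrt\omega.$$

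**Step 3: The averaging corrector.** Extend $\theta$ to negative times with constant velocity $\theta'_0$. With $\Delta=\ell/\Upsilon$, define
$$Q_t(y)=\int_{t-\Delta}^t\Big(1-\frac{t-r}\Delta\Big)G(\theta_r,y)\,dr,\qquad H_2=\frac{Q_t(y_t)}{N_t^2}.$$
This process is adapted. By Lemma 5.2,
$$\partial_tQ_t(y_t)=G(\theta_t,y_t)-\frac1\Delta\int_{t-\Delta}^tG(\theta_r,y_t)\,dr\le K_1s^2-c\,\varphi,$$
where the derivative is taken with $y$ fixed.

We have $Q\le C\varphi/\Upsilon$ and $|\nabla Q|\le C\sqrt\varphi/\Upsilon$. Hence $H_2$ is bounded, and its transport term is $O(\sqrt\omega/\Upsilon)=O(\eta\omega)$. Its first and second derivatives in $u$ are $O(\Upsilon^{-1}N^{-1})$ and $O(\Upsilon^{-1}N^{-2})$. Therefore
$$\mu_2\le\frac{K_1s^2-c\,\varphi}{N^2}+C\eta\,\omega,\qquad|\nu_2|\le C\eta\sqrt\omega.$$

**Step 4: Combination.** Let $H=H_0+\beta H_1-H_2/(20K_1)$. Using $q\le N^2$, we find, with $c'>0$,
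$$\mu\ge\frac9{20}\frac{s^2}q+(c'-C\beta)\frac\varphi{N^2}+\Big(c\beta-C\kappa-\frac{C\eta}{\kappa^2}\Big)\omega,$$
$$\frac25|\nu|^2\le\frac9{20}\frac{s^2}q+C\Big(\beta+\kappa+\frac\eta\kappa\Big)^2\omega.$$
Choose $\beta$, then $\kappa$, then $\eta$ small. This proves (5.2).

**Step 5: Consequences.** By (5.2), the process
$$\exp\Big(-\tfrac45H_t+\tfrac45c_*\int_0^t\omega\,dr\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. The maximal inequality shows that $N$ does not reach zero, and it gives (5.3).

For (5.4), fix $x\ge N_0$. Consider the interval between the first visits of $N$ to $x$ and to $2x$, both truncated at $\tau$, and let $T_x$ be its length. On this interval, $\omega\ge(1+4x^2)^{-1}$, and $H$ increases by at most a constant. Optional stopping gives
$$\mathbf E\exp\Big(\frac{4c_*T_x}{5(1+4x^2)}\Big)\le C,$$
so $\mathbf ET_x\le C(1+x^2)$. Summing over $x=2^iN_0\le U$ proves (5.4). ∎
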